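\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent{\bf #1.}}
\newcommand{\stopp}{\hfill$\blacksquare$\par\vspace{2mm}}

\begin{document}

\title{Full and damped policy iteration for continuous-time stochastic linear-quadratic control: polynomially versus polylogarithmically many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many steps policy iteration needs for an infinite-horizon stochastic linear-quadratic (SLQ) problem with state- and control-dependent noise, positive definite weights and a given initial stabilizer. Let $\chi$ bound the norms of the system matrices, of the weight matrix and its inverse, and of the initial gain and its cost matrix. For every $\nu\geq2$ we construct a problem with one Brownian motion, whose dimensions and $\chi$ are polynomial in $\nu$, on which the first $\nu$ iterates lower the cost, averaged over initial states, by at most a fraction $1/\nu$, although the optimal cost is at least $\nu$ times smaller. So exact policy iteration can need $\chi^{c}$ steps, for a small absolute constant $c>0$. In contrast, a damped iteration that averages successive value matrices reaches relative accuracy $\varepsilon$ on every such problem in $O(\log^2\chi\,\log(\chi/\varepsilon))$ steps, whatever the dimensions. Under the usual rank condition it can be run from exact moment data, with three of the four system matrices unknown.
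\end{abstract}

\noindent{\bf Keywords:} stochastic linear-quadratic control; stochastic algebraic Riccati equation; policy iteration; iteration complexity; data-driven control

\section{Introduction}\label{sec1}

Linear-quadratic control goes back to \citet{Kalman1960}, and its version with multiplicative noise to \citet{Wonham1968}. On an infinite horizon, the optimal feedback of the SLQ problem is given by a stochastic algebraic Riccati equation (SARE). The standard way to solve this equation is policy iteration, which evaluates the current gain and then replaces it by the greedy one. This is Newton's method. Its monotone convergence from any stabilizer was proved by \citet{Kleinman1968} and \citet{Hewer1971} for deterministic systems, and the stochastic theory can be found in \citet{Wonham1968} and \citet{Damm2001}.

The same iteration underlies much of adaptive dynamic programming. \citet{Jiang2012} carried it out from input and state data for deterministic systems. For the SLQ problem, \citet{Li2022} removed the need to know the matrix $A$ in system \eqref{sys} below, and \citet{ZhangLi2022} removed the need to know $A$, $B$ and $C$. More recently, \citet{ZhangJia2025} and \citet{Cao2026} used policy iteration to find the initial stabilizer as well. These data-driven algorithms reproduce the model-based iterates, so they converge exactly as fast as those iterates do.

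The published estimates of this speed leave a wide gap. Close to the solution the convergence is quadratic, and a few steps suffice in typical simulations. The global estimates, such as those of \citet{Fazel2018} and, with multiplicative noise, \citet{Gravell2021}, both in discrete time, give a number of steps that is polynomial in a condition number. They are best for the full step and deteriorate when the step is shortened. Slow instances are known for finite Markov decision processes \citep{Fearnley2010} and for Newton's method on critical polynomial systems \citep{Esparza2010}. We know of no earlier SLQ problem on which the number of steps exceeds every power of the logarithm of the condition number.

This paper starts from the algorithm of \citet{ZhangLi2022} and proves two results. Both assume positive definite weights, an initial stabilizer and exact policy evaluation, and $\chi$ is the condition number of Definition 2.
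\begin{itemize}
\item \emph{Full steps can be slow.} There are problems on which policy iteration makes almost no progress for $\chi^c$ steps, where $c>0$ is a very small absolute constant (Theorem 2). The dimensions are polynomial in the number of steps. Thus the polynomial dependence on the condition number belongs to the algorithm, and no better analysis can remove it. The examples use control-dependent noise.
\item \emph{Damped steps are always fast.} If the value matrix moves only a fraction of order $1/\log^2\chi$ of the way at each step, then $O(\log^2\chi\,\log(\chi/\varepsilon))$ steps give relative accuracy $\varepsilon$, in every dimension (Theorem 1). The fixed step sizes $i^{-2/3}$, which do not involve $\chi$, give $O(\log^3(\chi/\varepsilon))$. No additional data or model knowledge is required.
\end{itemize}
On the examples of Theorem 2, the full-step algorithm needs more than $\nu$ iterations to come within a factor two of the optimal cost, while the damped one needs $O(\log^3\nu)$.

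Damping itself is not new. Line searches for Newton's method on Riccati equations were studied by \citet{Benner1998}, whose residual identity we use in its stochastic form. Greedy gains for averaged value functions appear in \citet{Abbasi2019}, and a related regularized iteration in \citet{Bhole2026}. Our contribution is the two complexity bounds. Both rest on the classical fact that triangular truncation can increase the norm of a matrix by a logarithmic factor and by no more \citep{Kwapien1970}. A policy improvement contains such a truncation. Damping neutralizes it, whereas a full step can be made to exploit it recursively.

Section \ref{sec2} fixes the setting. Section \ref{sec3} presents the damped algorithm and its complexity. Section \ref{sec4} constructs slow runs for finite problems whose cost decreases from one iteration to the next, and Section \ref{sec5} turns them into time-invariant SLQ problems. Section \ref{sec5} is followed by concluding remarks in Section \ref{sec6}.

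\head{Notations} $|\cdot|$ is the Euclidean norm of a vector and the spectral norm of a matrix. For a symmetric matrix $P$ we write $P[x]=x^TPx$, and inequalities between symmetric matrices refer to these quadratic forms. The vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product. $W(\cdot)$ is a scalar Brownian motion with respect to a filtration $\mathbb F$. The Hilbert space of adapted processes with $\|\psi\|^2=\E\int_0^\infty|\psi(s)|^2ds<\infty$ is $L^2_{\mathbb F}$. For a real sequence $a=(a_1,a_2,\dots)$ we put
\[
\var(a)=|a_1|+\sum_{i\geq1}|a_{i+1}-a_i|.
\]

\section{Problem formulation and some preliminaries}\label{sec2}

The state $X\in\R^n$ and the control $v\in\R^m$ satisfy
\begin{equation}\label{sys}
dX=(AX+Bv)\,ds+(CX+Dv)\,dW,\qquad X(0)=x,
\end{equation}
and the cost is
\[
J(x,v)=\E\int_0^\infty\ell(X,v)\,ds,\qquad
\ell(x,v)=\Theta\begin{bmatrix}x\\ v\end{bmatrix}\!\cdot\!\begin{bmatrix}x\\ v\end{bmatrix},\qquad
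\Theta=\begin{bmatrix}Q&S^T\\ S&R\end{bmatrix}.
\]

\head{Definition 1} A gain $K\in\R^{m\times n}$ is a \emph{stabilizer} if $v=KX$ gives $\E|X(s)|^2\to0$ for every $x$.

\head{Assumption 1} A stabilizer $K_0$ is given.

\head{Assumption 2} $\Theta>0$.

\head{Problem (SLQ)} Minimize $J(x,v)$ over the controls for which $v$ and $X$ belong to $L^2_{\mathbb F}$.
\vspace{2mm}

For a symmetric matrix $P$ define
\[
\cA_P(x,v)=2x^TP(Ax+Bv)+P[Cx+Dv],\qquad \cH_P=\cA_P+\ell .
\]
By It\^o's formula, $\frac{d}{ds}\E P[X]=\E\cA_P(X,v)$. Hence every admissible control satisfies
\begin{equation}\label{ito}
J(x,v)=P[x]+\E\int_0^\infty\cH_P(X,v)\,ds .
\end{equation}
For $P\geq0$ let
\[
R_P=R+D^TPD,\qquad M_P=-(B^TP+D^TPC+S),\qquad K(P)=R_P^{-1}M_P .
\]
Completing the square gives
\begin{equation}\label{square}
\cH_P(x,v)=R_P[v-K(P)x]+\cR(P)[x],
\end{equation}
where $\cR(P)=A^TP+PA+C^TPC+Q-M_P^TR_P^{-1}M_P$. The SARE is $\cR(P)=0$.

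The following facts are standard; see \citet{Rami2000}, \citet{Damm2001} and \citet{Li2022}.

\head{Lemma 1} Let Assumptions 1 and 2 hold.

(i) If $P>0$ and $\cA_P(x,Kx)<0$ for all $x\neq0$, then $K$ is a stabilizer.

(ii) If $K$ is a stabilizer, then $P\mapsto\cA_P(\cdot,K\cdot)$ is a bijection from symmetric matrices to quadratic forms. The solution $P^K$ of $\cH_P(x,Kx)\equiv0$ is positive definite, and $P^K[x]$ is the cost of $v=KX$.

(iii) The optimal cost is $P^*[x]$, where $P^*>0$ solves the SARE, and $K(P^*)$ is an optimal stabilizer.

(iv) The \emph{policy iteration}
\begin{equation}\label{PI}
P_{i+1}=P^{K_i},\qquad K_{i+1}=K(P_{i+1}),\qquad i=0,1,2,\dots,
\end{equation}
produces stabilizers, and $P_i$ decreases to $P^*$.

\head{Definition 2} The \emph{condition number} of the problem and its initial stabilizer is
\[
\chi=\max\big\{2,\,|A|,\,|B|,\,|C|,\,|D|,\,|\Theta|,\,|\Theta^{-1}|,\,|K_0|,\,|P_1|\big\},\qquad P_1=P^{K_0}.
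\]
Everything in Section \ref{sec3} remains true if $\chi$ is replaced by a larger number.

\section{Damped data-driven algorithm for the SLQ problem}\label{sec3}

Given step sizes $\alpha_i\in(0,1]$, we start from $\bar P_1=P_1$ and iterate
\begin{equation}\label{damped}
K_i=K(\bar P_i),\qquad P_{i+1}=P^{K_i},\qquad \bar P_{i+1}=(1-\alpha_i)\bar P_i+\alpha_iP_{i+1},\qquad i\geq1 .
\end{equation}
The choice $\alpha_i=1$ is \eqref{PI}. Let
\[
\mathcal P=\{P:\ 0<P\leq P_1,\ \cR(P)\leq0\}.
\]
By \eqref{square} with $v=K_0x$, this set contains $P_1$. In the next two lemmas we fix $P\in\mathcal P$ and write
\[
K=K(P),\quad H=(-\cR(P))^{1/2},\quad \Delta=P-P^K,\quad \Gamma=B^T\Delta+D^T\Delta(C+DK).
\]

\head{Lemma 2} The gain $K$ is a stabilizer and $0\leq\Delta\leq P-P^*$. For $0\leq\alpha\leq1$, the matrix $P'=P-\alpha\Delta$ belongs to $\mathcal P$, and
\begin{equation}\label{residual}
\cR(P')=(1-\alpha)\cR(P)-\alpha^2\,\Gamma^TR_{P'}^{-1}\Gamma .
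\end{equation}
Moreover,
\begin{equation}\label{crude}
|Hx|^2+P[(C+DK)x]\leq2\chi^4P[x],\qquad |R_P^{-1/2}\Gamma x|^2\leq6\chi^4P[x].
\end{equation}

\head{Proof} By \eqref{square}, $\cA_P(x,Kx)=-|Hx|^2-\ell(x,Kx)$, so $K$ is a stabilizer. Then \eqref{ito} gives $P^K\leq P$, and $P^K\geq P^*$ by optimality. Since $\cA_\Delta=\cH_P-\cH_{P^K}$,
\begin{equation}\label{ADelta}
\cA_\Delta(x,Kx+y)=-|Hx|^2+2y^T\Gamma x+\Delta[Dy].
\end{equation}
Therefore
\[
\cH_{P'}(x,Kx+y)=R_{P'}[y]-2\alpha y^T\Gamma x-(1-\alpha)|Hx|^2 .
\]
Minimizing over $y$ proves \eqref{residual}, and $P'\in\mathcal P$ follows.

Put $r^2=|x|^2+|Kx|^2$. Then
\[
|Hx|^2+P[(C+DK)x]=-2x^TP(A+BK)x-\ell(x,Kx)\leq2\sqrt2\,\chi|Px|\,r-\frac{r^2}{\chi}\leq2\chi^3|Px|^2,
\]
and $|Px|^2\leq\chi P[x]$. This is the first bound in \eqref{crude}. Next, $R_P\geq\chi^{-1}I$ and $|\Delta x|^2\leq\chi P[x]$ give $|R_P^{-1/2}B^T\Delta x|^2\leq\chi^4P[x]$. Since $D^T\Delta D\leq R_P$, we also have
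\[
|R_P^{-1/2}D^T\Delta(C+DK)x|^2\leq\Delta[(C+DK)x]\leq2\chi^4P[x].
\]
The second bound follows from $(1+\sqrt2)^2\leq6$. \stopp

Pointwise, the size of $\Gamma$ is polynomial in $\chi$. The next lemma shows that along trajectories it is only logarithmic. We use the dyadic decomposition of Rademacher and Menshov.

\head{Lemma 3} Let $w\in L^2_{\mathbb F}$, and let $X$ solve \eqref{sys} with $v=KX+R_P^{-1/2}w$ and $X(0)=x$. Then
\[
\|R_P^{-1/2}\Gamma X\|\leq\Delta[x]^{1/2}+14\log_2\chi\;\|w\| .
\]

\head{Proof} Write $X=X^x+X^w$, where $X^x$ is the solution with $w=0$ and $X^w$ is the solution with $x=0$. By \eqref{square},
\[
\cA_P(X,v)=|w|^2-|HX|^2-\ell(X,v),\qquad \ell(X,v)\geq\chi^{-2}P[X].
\]
Consequently $X\in L^2_{\mathbb F}$,
\begin{equation}\label{diss}
\|HX^w\|\leq\|w\|,\qquad \E P[X^w(s)]\leq\|w\|^2\quad(s\geq0),
\end{equation}
and $\E P[X]$ decays at rate at least $\chi^{-2}$ on any interval where $w$ vanishes.

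Apply It\^o's formula to $(X^x)^T\Delta X^w$ and use the polarized form of \eqref{ADelta}. This gives
\[
\langle w,R_P^{-1/2}\Gamma X^x\rangle=\langle HX^w,HX^x\rangle\qquad\text{for all }w\in L^2_{\mathbb F}.
\]
Also $\|HX^x\|^2=\Delta[x]$ by \eqref{ADelta}. Hence \eqref{diss} implies
\begin{equation}\label{free}
\|R_P^{-1/2}\Gamma X^x\|^2\leq\Delta[x]\leq P[x].
\end{equation}

It remains to bound the causal operator $\cL w=R_P^{-1/2}\Gamma X^w$. Divide $[0,\infty)$ into consecutive intervals of length $\tau$. This makes $\cL$ a block lower triangular operator. Let $\cL_{\tau,k}$ be its $k$th block subdiagonal, whose norm is the supremum of the norms of its blocks. By \eqref{crude} and \eqref{diss},
\[
\|\cL_{\tau,0}\|^2\leq6\chi^4\tau .
\]
If $w$ is supported in one interval and $k\geq1$, then $\E P[X^w]\leq e^{-(k-1)\tau/\chi^2}\|w\|^2$ at the beginning of the $k$th following interval. Applying \eqref{free} conditionally from that time on, we get
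\[
\|\cL_{\tau,k}\|\leq e^{-(k-1)\tau/(2\chi^2)},\qquad k\geq1 .
\]
The difference $\cL_{2\tau,0}-\cL_{\tau,0}$ consists of every second block of $\cL_{\tau,1}$, so its norm is at most one. Start from $\tau=1/(6\chi^4)$ and double it $p=\lceil\log_2(12\chi^6)\rceil$ times, which makes it at least $2\chi^2$. Then
\[
\|\cL\|\leq1+p+\sum_{k\geq1}e^{-(k-1)}\leq8+6\log_2\chi\leq14\log_2\chi .
\]
Together with \eqref{free}, this proves the lemma. \stopp

We now recall how a gain is evaluated from data. A \emph{record} consists of the exact second moments of $(X,v)$ on a bounded interval $[t,t']$, for some solution of \eqref{sys}. Finitely many records satisfy the \emph{rank condition} if the only quadratic form $Y[x]+2v^TY'x$ whose expected integral vanishes on every record is the zero form. This is the rank condition of \citet{ZhangLi2022}, except that the records may come from different initial states. In that form it can always be met, using short records with suitable initial states and constant inputs. The next lemma is their Lemmas 2 and 3.

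\head{Lemma 4} Let $K$ be a stabilizer and let the rank condition hold. The linear equations
\begin{equation}\label{data}
\E P[X(t')]-\E P[X(t)]=\E\int_t^{t'}\Big(R_P[v]-R_P[KX]-2(v-KX)^TMX-\ell(X,v)\Big)ds,
\end{equation}
one for each record, have the unique solution $P=P^K$, $M=M_{P^K}$ with $P$ symmetric.

\head{Proof} For this pair the integrand equals $\cA_P(X,v)$, so \eqref{data} holds. If $(F,G)$ is the difference of two solutions, then
\[
\cA_F(x,v)-F[Dv]+F[DKx]+2(v-Kx)^TGx
\]
has zero expected integral on every record and has no term quadratic in $v$. So it vanishes identically. Taking $v=Kx$ gives $F=0$ by Lemma 1(ii), and then $G=0$. \stopp

Equation \eqref{data} does not contain $A$, $B$ or $C$. Since $M_P$ is affine in $P$, the matrix $M_{\bar P_i}$ is obtained by averaging too. Thus Algorithm \ref{alg} produces exactly the sequence \eqref{damped}.

\begin{algorithm}[h]
\caption{Damped data-driven policy iteration}\label{alg}
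\begin{algorithmic}[1]
\State Collect records that satisfy the rank condition.
\State Solve \eqref{data} with $K=K_0$ and call the solution $(\bar P_1,\bar M_1)$.
\For{$i=1,2,\dots$}
\State $K_i=(R+D^T\bar P_iD)^{-1}\bar M_i$.
\State Solve \eqref{data} with $K=K_i$ and call the solution $(P_{i+1},M_{i+1})$.
\State $(\bar P_{i+1},\bar M_{i+1})=(1-\alpha_i)(\bar P_i,\bar M_i)+\alpha_i(P_{i+1},M_{i+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Theorem 1} Let Assumptions 1 and 2 hold, and put $\alpha_*=(20\log_2\chi)^{-2}$. Every gain $K_i$ in \eqref{damped} is a stabilizer. If $1\leq k\leq i$ and $\alpha_j\leq\alpha_*$ for $k\leq j<i$, then
\begin{equation}\label{rate}
P^*\leq P^{K_i}\leq\bar P_i\leq\Big(1+2\chi^6\exp\Big(-\frac12\sum_{j=k}^{i-1}\alpha_j\Big)\Big)P^* .
\end{equation}
In particular, for $0<\varepsilon<1$ we have $P^{K_i}\leq(1+\varepsilon)P^*$ in each of the following cases:

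(i) $\alpha_j=\alpha_*$ for all $j$, and $i\geq1+800(\log_2\chi)^2\ln(2\chi^6/\varepsilon)$;

(ii) $\alpha_j=j^{-2/3}$ for all $j$, and $i\geq2k$, where $k=\big\lceil\max\{20\log_2\chi,\,4\ln(2\chi^6/\varepsilon)\}^3\big\rceil$.

\head{Proof} By Lemma 2, all $\bar P_i$ lie in $\mathcal P$, all $K_i$ are stabilizers, and the first two inequalities in \eqref{rate} hold. Fix $x$, let $(X^*,v^*)$ be the optimal pair from $x$, and define
\[
\Psi(P)=-\E\int_0^\infty\cR(P)[X^*]\,ds,\qquad P\in\mathcal P .
\]
By \eqref{crude}, $\Psi(P)\leq2\chi^5\|X^*\|^2\leq2\chi^6P^*[x]$. With $w=R_P^{1/2}(v^*-K(P)X^*)$, identities \eqref{ito} and \eqref{square} give
\begin{equation}\label{Psi}
\Psi(P)=(P-P^*)[x]+\|w\|^2 .
\end{equation}
Since $\Delta\leq P-P^*$, Lemma 3 and the Cauchy--Schwarz inequality yield
\[
\|R_P^{-1/2}\Gamma X^*\|^2\leq197(\log_2\chi)^2\,\Psi(P).
\]
Now let $\alpha\leq\alpha_*$ and $P'=P-\alpha\Delta$. We have $R_{P'}\geq(1-\alpha)R_P$, so \eqref{residual} implies
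\[
\Psi(P')\leq\Big(1-\alpha+\frac{197(\log_2\chi)^2\alpha^2}{1-\alpha}\Big)\Psi(P)\leq\Big(1-\frac\alpha2\Big)\Psi(P).
\]
Iterating from $k$ to $i$ and using \eqref{Psi} proves \eqref{rate}. Case (i) is immediate. In case (ii), $\alpha_j\leq\alpha_*$ for $j\geq k$, and $\sum_{j=k}^{2k-1}j^{-2/3}\geq k^{1/3}/2$. \stopp

\head{Remark 1} For full steps the same identities give a bound of the familiar polynomial type. By \eqref{square} and \eqref{crude}, $R_P[v-Kx]\leq3\chi^5(|x|^2+|v|^2)\leq\ell(x,v)/c$ with $c=1/(3\chi^6)$. This improves \eqref{diss} to $\|HX^w\|^2\leq(1-c)\|w\|^2$. Then \eqref{Psi} gives
\[
(P-P^*)[x]\leq\big(\Delta[x]^{1/2}+\sqrt{1-c}\,\|w\|\big)^2-\|w\|^2\leq\Delta[x]/c .
\]
So \eqref{PI} satisfies $P_{i+1}-P^*\leq(1-c)(P_i-P^*)$. The rest of the paper shows that a power of $\chi$ cannot be avoided in the resulting iteration count.

\section{Slow runs for finite problems with decreasing costs}\label{sec4}

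This section is deterministic, and the cost is allowed to change between iterations. In Section \ref{sec5} the changes will be generated by the iteration itself.

Real decisions $u=(u_1,\dots,u_N)$ are made in this order. A \emph{policy} is a pair $(g,k)$, where $g$ is lower triangular with unit diagonal and $k\in\R^N$. It chooses $u_j$ from the $j$th equation of $gu=k$, and its \emph{trajectory} is $g^{-1}k$. A policy $(I,k)$ is \emph{open-loop}, and $(I,0)$ is the \emph{zero policy}. A \emph{cost} is a function
\[
q(u)=T[u]+2b^Tu+c,\qquad T>0 .
\]
For $0\leq j\leq N$, let $q^{(j)}(u_1,\dots,u_j)$ be the value of $q$ when the later decisions follow the policy. The \emph{improved policy} chooses each $u_j$ so as to minimize $q^{(j)}$.

A \emph{run} for the costs $q_1,q_2,\dots$ is a sequence of policies $(g_i,k_i)$ in which policy $i+1$ is the improvement of policy $i$ for $q_i$. The functions $q_i^{(j)}$ are computed with policy $i$, and the trajectory of policy $i$ is denoted by $u^i$. A run is unchanged if a cost is multiplied by a positive number or shifted by a constant. A translation of $u$ maps runs to runs.

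\head{Lemma 5} (i) The matrix $g_i$ depends only on $g_1,T_1,\dots,T_{i-1}$. When these are fixed, $k_i$ is a linear function of $(k_1,b_1,\dots,b_{i-1})$.

(ii) If $q_{i+1}\leq q_i$, then $q_{i+1}^{(j)}\leq q_i^{(j)}$ for all $j$.

(iii) Consider a block of consecutive decisions ending with $u_j$, and fix the values of the decisions before it. The rules used in the block form a run for the costs $q_i^{(j)}$.

\head{Proof} Let $F=g^{-T}Tg^{-1}$, and let $F_+$ be its lower triangular part, including the diagonal. Expressing $q$ in the variables $gu-k$ shows that the improved policy is given by the equations
\[
F_+(gu-k)=-Fk-g^{-T}b .
\]
This proves (i). Backward induction on $j$ shows that an improvement does not increase $q^{(j)}$, which gives (ii). Part (iii) restates the definition of the improvement. \stopp

Let $T_1\geq T_2\geq\cdots$ be positive definite and let $z$ be a unit vector. The \emph{response} to a real sequence $a$ is the sequence of trajectories of the run that starts from the zero policy and has the costs $T_i[u]+2a_iz^Tu$. It is linear in $a$. The \emph{step at $s$} is the sequence with $a_i=0$ for $i<s$ and $a_i=1$ for $i\geq s$. Its response has $u^i=0$ for $i\leq s$, so Lemma 5(ii) gives
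\begin{equation}\label{energy}
T_i[u^i]\leq-2z^Tu^i\qquad\text{for all }i .
\end{equation}

\head{Definition 3} An \emph{$(\varepsilon,\tau)$-brake} of size $N$ and floor $\gamma>0$ consists of a unit vector $z\in\R^N$ and matrices $I\geq T_1\geq T_2\geq\cdots\geq\gamma I$ such that

(a) $T_iz=r_iz$ with $r_i\geq1-\varepsilon$ for all $i$;

(b) the response to every step satisfies $|z^Tu^i|\leq\varepsilon$ for $i\leq\tau+1$.
\vspace{2mm}

After a step, the minimizer of the cost is $-z/r_i$. A brake thus prevents $\tau$ improvements from moving towards the minimizer. Writing a sequence as a combination of steps and using \eqref{energy}, we see that the response of a brake to any sequence $a$ satisfies
\begin{equation}\label{varbound}
|z^Tu^i|\leq\varepsilon\var(a),\qquad T_i[u^i]\leq2\varepsilon\var(a)^2,\qquad i\leq\tau+1 .
\end{equation}
Note also that (a) implies $T_i\geq(1-\varepsilon)zz^T$ and $\var(r)\leq1+\varepsilon$.

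Our aim is a brake whose size and inverse floor are polynomial in $\tau$. The basic ingredient is the unboundedness of triangular truncation, for which we use the usual Hilbert matrix.

\head{Lemma 6} For every $\delta\in(0,1)$ there are an integer $h$, a unit vector $\zeta\in\R^h$ and a matrix $\Phi\in\R^{h\times h}$ with $|\Phi|\leq\delta$ and $\Phi\zeta=0$, whose lower triangular part $L$, including the diagonal, satisfies
\begin{equation}\label{hilbert}
|\zeta^Td|\leq\delta\,(|d|+|Ld|)\qquad\text{for all }d\in\R^h .
\end{equation}

\head{Proof} Let $G_{jl}=1/(j-l)$ for $j\neq l$ and $G_{jj}=0$. Hilbert's inequality says that $|G|\leq\pi$. Take $\zeta=\mathbf 1/\sqrt h$ and $\Phi=(\delta/\pi)G(I-\zeta\zeta^T)$. Let $G_+$ be the lower triangular part of $G$. The matrix $(\pi/\delta)L$ differs from $G_+$ by the lower triangular part of $G\zeta\zeta^T$, whose Frobenius norm is at most $\pi$. With $s_k=\sum_{j=1}^k1/j$,
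\[
|G_+^T\zeta-s_h\zeta|^2=\frac1h\sum_{k=0}^{h-1}(s_h-s_k)^2=\frac1h\sum_{j,l=1}^h\frac1{\max(j,l)}\leq2 .
\]
Hence $s_h|\zeta^Td|\leq(\pi+\sqrt2)|d|+(\pi/\delta)|Ld|$. Since $s_h\to\infty$, any large $h$ will do. \stopp

\head{Lemma 7} For every $\varepsilon\in(0,1)$ there is an $(\varepsilon,1)$-brake.

\head{Proof} Use Lemma 6 with $\delta=\varepsilon/8$. Order the decisions as $d_1,e_1,\dots,d_h,e_h$, define $z$ by $z^Tu=\zeta^Td$, and put
\[
T_i[u]=(1+\delta)^{-1}\big(|d|^2+|e|^2+2e^T\Phi d\big)\qquad\text{for all }i .
\]
Then $I/2\leq T_i\leq I$ and $T_iz=z/(1+\delta)$. Only the step at $1$ and the trajectory $u^2$ need to be checked. The improvement of the zero policy chooses $e=-Ld$, and \eqref{energy} gives $|u^2|\leq4$. So $|z^Tu^2|\leq8\delta$ by \eqref{hilbert}. \stopp

The next lemma is the main step: the durations of two brakes can be added. Copies of the first brake hold the variables $d_l$. In the last iteration for which they work, the coupling $\Phi$ teaches the variables $e_j$ the rule $e\approx-Ld$. The coupling is then removed, but copies of the second brake prevent this rule from being forgotten. It acts as a penalty on $|Ld|$, and by \eqref{hilbert} this keeps $\zeta^Td$ small. It is essential that the accuracy required of the second brake does not depend on $\varepsilon$.

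\head{Lemma 8} For every $\varepsilon\in(0,1/10]$ there are $\varepsilon'\in(0,\varepsilon/2]$ and an integer $h$ with the following property. Suppose we are given an $(\varepsilon',\tau')$-brake of size $N'$ and floor $\gamma'$, and a $(1/10,\tau'')$-brake of size $N''$ and floor $\gamma''$, where $\tau',\tau''\geq1$. Then there is an $(\varepsilon,\tau'+\tau'')$-brake of size $h(N'+N'')$ and floor $\min(\gamma',\gamma'')/3$.

\head{Proof} Put $\delta=\varepsilon/20$, $\beta=1-2\delta$ and $t=\tau'$, and take $h,\zeta,\Phi,L$ from Lemma 6. We write $c_h$ for constants that depend only on $h$. The number $\varepsilon'$ will be small in terms of these constants. Let $(z',T_i')$ and $(z'',T_i'')$ be the two given brakes.

\emph{Step 1: the matrices.} The decisions $u$ are arranged in the blocks $y_1,w_1,\dots,y_h,w_h$, with $y_l\in\R^{N'}$ and $w_j\in\R^{N''}$. Put $d_l=z'^Ty_l$ and $e_j=z''^Tw_j$, and define the unit vector $z$ by $z^Tu=\zeta^Td$. Let
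\begin{align*}
T_i[u]&=\sum_lT_i'[y_l]+\sum_j|w_j|^2,&&i<t,\\
T_t[u]&=\beta\Big(\sum_lT_t'[y_l]+\sum_j|w_j|^2+2e^T\Phi d\Big),\\
T_{t+i}[u]&=\beta^2\Big(\sum_lT_{t+i}'[y_l]+\sum_jU_{j,i}[w_j]\Big),&&i\geq1,
\end{align*}
where
\begin{equation}\label{U}
U_{j,i}=\tfrac12T_i''+\rho_{j,i}\,(2T_i''-z''z''^T).
\end{equation}
The numbers $\frac14\geq\rho_{j,1}\geq\rho_{j,2}\geq\cdots\geq0$ will be fixed in Step 3. For any such numbers, $U_{j,i}$ is nonincreasing in $i$ and $\frac12T_i''\leq U_{j,i}\leq I$. Furthermore,
\[
|2e^T\Phi d|\leq2\delta\Big(\sum_lT_t'[y_l]+\sum_j|w_j|^2\Big).
\]
It follows that $I\geq T_1\geq T_2\geq\cdots\geq\frac13\min(\gamma',\gamma'')I$. Since $\Phi\zeta=0$, the vector $z$ is an eigenvector of every $T_i$, with eigenvalue at least $\beta^2(1-\varepsilon')\geq1-\varepsilon$.

It remains to prove (b). Fix the step at $s$ and multiply it by a real parameter $x$. The case to be proved is $x=1$. We divide each cost by its prefactor $1$, $\beta$ or $\beta^2$. The linear term of the $i$th cost is then $2xa_i\zeta^Td$, where $a$ is nondecreasing and $0\leq a_i\leq2$. Also $a_i=0$ for $i<s$, and $a_i=\beta^{-2}$ for $i\geq\max(s,t+1)$.

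\emph{Step 2: the policies up to $t+1$.} For $i<t$ the cost is a sum over the blocks, so the blocks run independently. In policies $1,\dots,t$, each $w_j$ uses the zero policy, and $y_l$ is $x\zeta_l$ times the step response of the first brake. This proves (b) for $i\leq t$. In particular, the vector $d$ of policy $t$ is a multiple $\hat d$ of $\zeta$ with $|\hat d|\leq\varepsilon'|x|$.

Policy $t$ has no feedback between blocks. So in iteration $t$ the cost seen by the block $y_l$ is, up to a constant,
\[
T_t'[y_l]+2\Big(xa_t\zeta_l+\sum_{j<l}\Phi_{jl}e_j\Big)d_l .
\]
The cost seen by $w_j$ is $|w_j|^2+2\varphi_je_j$, where
\[
\varphi_j=\sum_{l\leq j}\Phi_{jl}d_l+\sum_{l>j}\Phi_{jl}\hat d_l=\big(L(d-\hat d)\big)_j .
\]
By Lemma 5(i) and (iii), after any earlier decisions policy $t+1$ produces the blocks
\begin{equation}\label{written}
y_l=x\zeta_l\,\bar y+\Big(\sum_{j<l}\Phi_{jl}e_j\Big)y^\circ,\qquad w_j=-\varphi_jz'' ,
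\end{equation}
and it is open-loop inside each block $w_j$. Here $\bar y$ and $y^\circ$ are the responses of the first brake, at index $t+1$, to $a$ and to the step at $t$. By \eqref{varbound},
\begin{equation}\label{small}
|z'^T\bar y|,\ |z'^Ty^\circ|\leq2\varepsilon',\qquad T_{t+1}'[\bar y],\ T_{t+1}'[y^\circ]\leq8\varepsilon' .
\end{equation}

\emph{Step 3: the choice of $\rho_{j,i}$.} From iteration $t+1$ on, the cost is again a sum over the blocks. Let $V_{j,i}$ be the part of cost $t+i$ that is incurred by the blocks after $w_j$ when they follow policy $t+i$. By \eqref{written} and Lemma 5, it is a quadratic form in $x$, $e_j$ and
\[
\xi=(d_1,\dots,d_j,e_1,\dots,e_{j-1}).
\]
It involves the matrices $U_{j',\cdot}$ only for $j'>j$. We can therefore define $\rho_{j,i}$, by backward induction on $j$, as the leading coefficient in
\[
V_{j,i}=\rho_{j,i}\,e_j^2+2e_j\big(f_{j,i}(\xi)+f^0_{j,i}\,x\big)+\text{terms without }e_j .
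\]
Here $f_{j,i}$ is linear. Setting $x=0$ removes the step, so $\rho_{j,i}$ does not depend on $s$. For $x=0$ the forms $V_{j,i}$ are nonnegative, and they are nonincreasing in $i$ by Lemma 5(ii). Hence $\rho_{j,1}\geq\rho_{j,2}\geq\cdots\geq0$.

The form $V_{j,1}$ is computed from \eqref{written}. This is a triangular recursion for the later $d_l$ and $e_{j'}$, with coefficients bounded in terms of $h$. Using \eqref{small} and $U_{j',1}\leq I$, we get
\[
V_{j,1}\leq c_h(x^2+|\xi|^2+e_j^2).
\]
If $x=0$, $\xi=0$ and $e_j=1$, then \eqref{small} shows that all later $d_l$, and hence all later $\varphi_{j'}$, are at most $c_h\varepsilon'$ in absolute value. It also shows that $T_{t+1}'[y_l]\leq c_h\varepsilon'$ for $l>j$. Thus
\[
\rho_{j,1}\leq c_h\varepsilon' .
\]
For small $\varepsilon'$ this is at most $1/4$, and the backward induction closes.

\emph{Step 4: the cross terms have small variation.} If the matrices
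$\left[\begin{smallmatrix}p_i&f_i\\ f_i&\rho_i\end{smallmatrix}\right]$
are nonnegative and nonincreasing, then
\begin{equation}\label{twobytwo}
\var(f)\leq\sqrt{p_1\rho_1}+\sum_i\sqrt{(p_i-p_{i+1})(\rho_i-\rho_{i+1})}\leq2\sqrt{p_1\rho_1}.
\end{equation}
Apply this to $V_{j,i}$ with $x=0$, on the plane spanned by a fixed $\xi$ and the $e_j$ axis. We obtain $\var(f_{j,\cdot}(\xi))\leq c_h\sqrt{\varepsilon'}\,|\xi|$.

Next take $\xi=0$, and let $i_0=\max(1,s-t)$. For $i<i_0$ we have $f^0_{j,i}=0$. For $i\geq i_0$ the linear term of the cost no longer changes, so $V_{j,i}$ is nonincreasing. Moreover $V_{j,i}+8x^2\geq0$, because $T_{t+i}'[y_l]+2xa_{t+i}\zeta_ld_l\geq-8\zeta_l^2x^2$. At $x=1$ and $e_j=0$, the value of $V_{j,i_0}$ is at most $c_h$ if $i_0=1$. It is zero if $i_0>1$, since policy $s$ does not depend on $x$. So \eqref{twobytwo}, applied from $i_0$ on, gives $\var(f^0_{j,\cdot})\leq c_h\sqrt{\varepsilon'}$.

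\emph{Step 5: the policies after $t$.} Let $x=1$, and fix $j$ and arbitrary values of the decisions before $w_j$. Write $f_i=f_{j,i}(\xi)+f^0_{j,i}$ and $\lambda_i=\frac12+2\rho_{j,i}$. By \eqref{U} and Lemma 5(iii), policies $t+1,t+2,\dots$ of the block $w_j$ form a run for the costs
\[
U_{j,i}[w_j]+\rho_{j,i}e_j^2+2f_ie_j=\lambda_iT_i''[w_j]+2f_ie_j .
\]
This run starts from the open-loop policy $w_j=-\varphi_jz''$. Since $T_i''z''=r_i''z''$, the translated trajectories $w_j+\varphi_jz''$ are the response of the second brake to the sequence $f_i/\lambda_i-\varphi_jr_i''$. The sequence $\lambda_i$ is monotone with values in $[\frac12,1]$, so $\var(f/\lambda)\leq3\var(f)$. By \eqref{varbound}, policy $t+i$ with $1\leq i\leq\tau''+1$ satisfies
\[
|e_j+\varphi_j|\leq\tfrac1{10}\big(3\var(f)+\tfrac{11}{10}|\varphi_j|\big).
\]
Step 4 now gives
\begin{equation}\label{held}
|\varphi_j|\leq2|e_j|+c_h\sqrt{\varepsilon'}\,(1+|\xi|).
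\end{equation}
The earlier decisions were arbitrary, so \eqref{held} holds along the trajectory of policy $t+i$.

On that trajectory, $T_{t+i}[u]\geq\frac13(|d|^2+|e|^2)$ and \eqref{energy} give $|d|^2+|e|^2\leq36$. By \eqref{held},
\[
|Ld|\leq|\varphi|+|L\hat d|\leq12+c_h\sqrt{\varepsilon'}\leq14
\]
for small $\varepsilon'$. Finally, \eqref{hilbert} yields $|z^Tu|=|\zeta^Td|\leq20\delta=\varepsilon$. This proves (b) up to the index $\tau'+\tau''+1$. \stopp

\head{Lemma 9} There is an absolute constant $a_0$ such that for every integer $\tau\geq2$ there is a $(1/10,\tau)$-brake of size at most $\tau^{a_0}$ and floor at least $\tau^{-a_0}$.

\head{Proof} Let $\varepsilon_1$ be the number $\varepsilon'$ of Lemma 8 for $\varepsilon=1/10$, and let $\varepsilon_2$ be that number for $\varepsilon=\varepsilon_1$. Fix an $(\varepsilon_2,1)$-brake by Lemma 7. Combining it with a $(1/10,\tau)$-brake gives an $(\varepsilon_1,\tau+1)$-brake. Combining the result with the same $(1/10,\tau)$-brake gives a $(1/10,2\tau+1)$-brake. These two applications of Lemma 8 multiply the size and the inverse floor by at most an absolute constant. Start from a $(1/10,1)$-brake and repeat $\lceil\log_2\tau\rceil$ times. \stopp

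\section{Worst-case example}\label{sec5}

Fix an integer $\nu\geq2$ and put $\eta=1/(2\nu)$. A quantity is called \emph{polynomial} if it is at most $\nu^a$ for an absolute constant $a$. Take the $(1/10,\nu)$-brake $(z,T_i)$ of Lemma 9, with size $N$ and floor $\gamma$, and let $\gamma_0=\gamma^3/(2N^2)$. Then $N$ and $1/\gamma_0$ are polynomial.

We first modify the brake so that it lets go completely at a prescribed iteration, which comes after the last change of the cost.

\head{Lemma 10} For every $t\in\{1,\dots,\nu\}$ there are matrices $\gamma_0I\leq\widetilde T_i\leq I$ with
\[
\widetilde T_{i+1}\leq(1-\eta)\widetilde T_i\quad(i<t),\qquad \widetilde T_i=\widetilde T_t\quad(i\geq t),
\]
and with the following property. In the run for the costs $\widetilde T_i[u]$ that starts from $(I,z)$, we have $|u^i|\geq1/2$ for $i\leq t$, and all policies with $i>t$ are equal to one policy of the form $(g,0)$.

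\head{Proof} Consider first the run from $(I,z)$ for the costs $T_i[u]$. The vectors $u^i-z$ are the response to the sequence $r$. Hence $z^Tu^i\geq1-\frac{11}{100}$ for $i\leq t$, by \eqref{varbound}. Let $(g,k)$ be policy $t$.

By Lemma 5(i), $(g,0)$ is policy $t$ of the run that starts from the zero policy. If $u$ follows $(g,0)$ after its $j$th entry, then Lemma 5(ii) gives
\[
\gamma|u|^2\leq T_t[u]\leq u_1^2+\dots+u_j^2 .
\]
So the rows of $g$ and the columns of $g^{-1}$ have squared norm at most $1/\gamma$. Consequently $\widehat T=(\gamma^2/N)g^Tg$ satisfies $2\gamma_0I\leq\widehat T\leq\gamma I$. Define
\[
\widetilde T_i=(1-\eta)^iT_i\quad(i<t),\qquad \widetilde T_i=(1-\eta)^t\,\widehat T\quad(i\geq t).
\]
The matrix inequalities hold because $(1-\eta)^t\geq1/2$. The first $t$ policies are unchanged. For the cost $|gu|^2$, the improvement of any policy of the form $(g,k)$ is $(g,0)$. \stopp

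We now build a time-invariant discrete-time system with $\nu$ modules. The value of module $s$ will stay almost constant for $s$ iterations and then fall to zero. Noise lets each module use the values of the earlier modules as its cost weights.

Module $s$ has a scalar \emph{root} state $x_s$ with a scalar input $v_s$. For $s\geq2$ it also has state blocks $x_{s,j}\in\R^{1+j}$, $0\leq j\leq N$, with scalar inputs $v_{s,j}$, $0\leq j<N$. Let $u_s\in\R^N$ consist of the last $N$ entries of $x_{s,N}$. Let $n_0$ be the total state dimension, and put
\[
\Lambda^2=\frac{8}{\eta\gamma_0},\qquad \sigma^2=2\nu n_0,\qquad \sigma_s=1\ \ (s<\nu),\qquad \sigma_\nu=\sigma .
\]
The next state $x^+$ and the stage cost are
\begin{gather}
x_{s,0}^+=\Lambda v_s,\qquad x_{s,j+1}^+=(x_{s,j},v_{s,j}),\qquad x_r^+=\sum_{s\geq r+2}\omega_{s,r}^TG_{s,r}^{1/2}u_s,\label{network}\\
\ell_0(x,v)=\sum_{s\geq1}(\sigma_sx_s-v_s)^2+\sum_{s\geq2}G_{s,0}[u_s].\notag
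\end{gather}
The $\omega_{s,r}$ are independent standard normal vectors in $\R^N$, drawn afresh at each time. The matrices $G_{s,r}\geq0$ are chosen below. The initial gain $K_0$ sets $v_s=0$, and sets $v_{s,j}$ equal to $z_{j+1}$ times the first entry of $x_{s,j}$. With
\[
\cD_\Pi(x,v)=\E\,\Pi[x^+]-\Pi[x],
\]
policy iteration for this system reads
\begin{equation}\label{dPI}
(\ell_0+\cD_{\Pi_i})(x,K_{i-1}x)=0,\qquad K_ix=\arg\min_v\,(\ell_0+\cD_{\Pi_i})(x,v),\qquad i\geq1 .
\end{equation}

\head{Lemma 11} The matrices $G_{s,r}\geq0$ can be chosen, with $\sum_rG_{s,r}\leq I$, so that \eqref{dPI} has a block diagonal solution $\Pi_1\geq\Pi_2\geq\cdots\geq0$ with the following properties.

(i) The entry of $\Pi_i$ at the root $x_s$ is $\sigma_s^2\theta_s(i)$, where
\begin{equation}\label{theta}
1=\theta_s(1)\geq\dots\geq\theta_s(s)\geq1-\eta,\qquad \theta_s(i)=0\quad(i>s).
\end{equation}
All other blocks of $\Pi_i$ are at most $I$.

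(ii) For $i>\nu$ we have $\Pi_i=\Pi_\infty$ and $K_{i-1}=K_\infty$, where $|K_\infty|$ is polynomial and
\[
(\ell_0+\cD_{\Pi_\infty})(x,v)=R_\infty[v-K_\infty x],\qquad \gamma_0I\leq R_\infty\leq I .
\]

(iii) There is $Z_0\geq I$ of polynomial norm with $\cD_{Z_0}(x,K_\infty x)=-|x|^2$.

\head{Proof} If $\Pi$ is block diagonal, then $\ell_0+\cD_\Pi$ is a sum of terms each of which involves one state block and its input. So \eqref{dPI} can be solved block by block, and module $s$ is affected only by the modules $r\leq s-2$. In module 1 we have $\theta_1(1)=1$ and $\theta_1(i)=0$ for $i>1$.

Let $s\geq2$ and assume \eqref{theta} for the earlier modules. Take the matrices $\widetilde T_i$ of Lemma 10 with $t=s-1$, and drop the index $s$ from $G_{s,r}$. The value of the last block $x_{s,N}$ in iteration $i$ is a quadratic form in $u_s$. We make its matrix equal to $\widetilde T_i$, that is,
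\begin{equation}\label{emulate}
G_0+\sum_{r=1}^{t-1}\theta_r(i)\,G_r=\widetilde T_i\qquad\text{for all }i\geq1 .
\end{equation}
The choice $G_0=\widetilde T_t$ settles $i\geq t$. For $i=t-1,\dots,1$, equation \eqref{emulate} determines $G_i$. For $r>i$ we have $\theta_r(i)\leq\theta_r(i+1)/(1-\eta)$. Hence, by backward induction on $i$,
\[
\theta_i(i)\,G_i=\widetilde T_i-G_0-\sum_{r>i}\theta_r(i)G_r\geq\widetilde T_i-\frac{\widetilde T_{i+1}}{1-\eta}\geq0 .
\]
Taking $i=1$ in \eqref{emulate} gives $\sum_rG_r=\widetilde T_1\leq I$.

By \eqref{emulate}, the inputs $v_{s,0},\dots,v_{s,N-1}$ perform the run of Lemma 10, with the initial trajectory $z$ multiplied by $x_{s,0}$. The gain $K_{i-1}$ is policy $i$ of this run. The value of $x_{s,0}$ in iteration $i$ is therefore $p_ix_{s,0}^2$, where $p_i$ is nonincreasing, $p_i\geq\gamma_0/4$ for $i<s$, and $p_i=0$ for $i\geq s$. At the root, $K_{i-1}$ chooses $v_s=y_i\sigma_sx_s$, and
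\[
y_1=0,\qquad y_{i+1}=\frac1{1+\Lambda^2p_i},\qquad \theta_s(i)=(1-y_i)^2+\Lambda^2p_iy_i^2 .
\]
Thus $y_i\leq\eta/2$ for $i\leq s$, and $y_i=1$ for $i>s$. All values are nonincreasing in $i$ by Lemma 5(ii). This proves \eqref{theta}. The blocks of $\Pi_1$ outside the roots are at most $I$, because $\widetilde T_1\leq I$ and $|z|=1$. So (i) holds.

Every module is stationary from iteration $\nu+1$ on. The form $\ell_0+\cD_{\Pi_\infty}$ then vanishes at its minimizer $v=K_\infty x$, so it is of the form stated in (ii). The matrix $R_\infty$ is diagonal. Its entries are $1$ at the roots, and lie in $[\gamma_0,1]$ elsewhere by (i) and $\widetilde T_t\geq\gamma_0I$.

Finally, run \eqref{network} with $v=K_\infty x$ from a state $x$ supported in one block. If this block is $x_{s,j}$, then (i) and $\widetilde T_t\geq\gamma_0I$ show that $|u_s|^2\leq|x|^2/\gamma_0$ when the last block is reached. The state then passes to the roots, with total second moment at most $|u_s|^2$. From a root $x_r$, the number $\Lambda\sigma_rx_r$ is carried through module $r$ if $r\geq2$. All inputs $v_{r,j}$ are then zero, because the final policy has the form $(g,0)$. So $u_r=0$, and no further module is reached. The state therefore vanishes after at most $2(N+2)$ steps, and its second moments are polynomial multiples of $|x|^2$. This bounds $|K_\infty|$, and the block diagonal form $Z_0[x]=\E\sum_{k\geq0}|x(k)|^2$ satisfies (iii). \stopp

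\head{Remark 2} Part (iii) is the reason for using brakes. One could also delay the iteration by feeding each root directly into the preceding one. The gains $\Lambda$ would then multiply along the optimal trajectory, and $Z_0$ would be exponential in $\nu$. In \eqref{network}, the optimal trajectory from a root never leaves its module.
\vspace{2mm}

It remains to pass to continuous time with a single Brownian motion, and to make the weights positive definite. Neither step changes the sequence of gains.

\head{Theorem 2} There is an absolute constant $a$ with the following property. For every integer $\nu\geq2$ there are a system \eqref{sys}, a weight matrix $\Theta>0$ and a stabilizer $K_0$, with $n,m,\chi\leq\nu^a$, for which policy iteration \eqref{PI} satisfies
\[
\tr P_i\geq\Big(1-\frac1\nu\Big)\tr P_1\quad(1\leq i\leq\nu),\qquad\text{although}\qquad \tr P^*\leq\frac1\nu\tr P_1 .
\]

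\head{Proof} Write \eqref{network} as $x^+=\sum_{k=1}^\kappa\omega_kF_k(x,v)$. Here $\omega_1=1$, the other $\omega_k$ are the entries of the vectors $\omega_{s,r}$, and the maps $F_k$ are linear. Let $F(x,v)\in\R^{\kappa n_0}$ be the stack of the $F_k(x,v)$. The $\omega_k$ are orthonormal, so
\[
\E\,\Pi[x^+]=(I_\kappa\otimes\Pi)[F(x,v)].
\]
Both $\kappa$ and the norm of $F$ are polynomial.

Let $A_0\in\R^{\kappa\times\kappa}$ have the entries $-1/2$ on the diagonal, $-1$ below it and $0$ above it. Then $A_0+A_0^T=-\mathbf 1\mathbf 1^T$. Our system has the state $X=(x,\xi)\in\R^{n_0}\times\R^{\kappa n_0}$ and the equations
\begin{align*}
dx&=-\tfrac12x\,ds+(\mathbf 1^T\otimes I)\xi\,dW,\\
d\xi&=(A_0\otimes I)\xi\,ds+F(x,v)\,dW .
\end{align*}
For $\widehat\Pi=\diag(\Pi,I_\kappa\otimes\Pi)$, the terms containing $\xi$ cancel in $\cA_{\widehat\Pi}$, and
\begin{equation}\label{embed}
\cA_{\widehat\Pi}(X,v)=\cD_\Pi(x,v).
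\end{equation}
We regard the gains of Lemma 11 as gains for $X$ that ignore $\xi$.

Let $Y=4\diag(\kappa,\kappa-1,\dots,1)$. For $y\in\R^\kappa$,
\[
(A_0^TY+YA_0)[y]=-4\sum_{k=1}^\kappa(y_1+\dots+y_k)^2\leq-|y|^2 .
\]
By Lemma 11(iii), $|F(x,K_\infty x)|^2\leq|Z_0||x|^2$. So the matrix
\[
Z=(1+4\kappa|Z_0|)\widehat Z_0+\diag(0,Y\otimes I)
\]
is positive definite, has polynomial norm, and satisfies $\cA_Z(X,K_\infty x)\leq-|X|^2$. Expanding in $v-K_\infty x$ and using Young's inequality, we find a polynomial number $c\geq1$ with
\[
\cA_Z(X,v)\leq-\tfrac12|X|^2+c\,|v-K_\infty x|^2 .
\]

Put $\mu=\min\{\gamma_0/(2c),\,1/\tr Z\}$, and take the running cost
\[
\ell(X,v)=R_\infty[v-K_\infty x]-\mu\cA_Z(X,v).
\]
Then $\ell\geq\frac\mu2|X|^2+\frac{\gamma_0}2|v-K_\infty x|^2$. Hence $\Theta>0$, and $|\Theta|$ and $|\Theta^{-1}|$ are polynomial. Define
\[
P_i=\widehat\Pi_i-\widehat\Pi_\infty+\mu Z>0 .
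\]
By \eqref{embed} and Lemma 11(ii), $\cH_{P_i}(X,v)=(\ell_0+\cD_{\Pi_i})(x,v)$. The first equation of \eqref{dPI} and Lemma 1(i), (ii) now show that $K_{i-1}$ is a stabilizer and that $P_i=P^{K_{i-1}}$. The second equation shows that $K_i=K(P_i)$. So these are the iterates \eqref{PI}, and $P^*=\mu Z$ by Lemma 1(iv). The numbers $n$, $m$ and $\chi$ are polynomial.

By Lemma 11(i), for $i\leq\nu$,
\[
\tr P_i\geq(1+\kappa)\sigma^2(1-\eta),\qquad
\tr P_1\leq(1+\kappa)(\sigma^2+n_0-1)+1\leq(1+\kappa)\sigma^2(1+\eta).
\]
Since $(1-\eta)/(1+\eta)\geq1-1/\nu$, the first claim follows. The second follows from $\tr P^*\leq1$ and $\tr P_1\geq\nu$. \stopp

\head{Remark 3} The number $\tr P_i$ is the expected cost of $K_{i-1}$ from a standard normal initial state. On the problem of Theorem 2, it is at least $\nu-1$ times the optimal cost for all $i\leq\nu$, and $\nu\geq\chi^{1/a}$. On the same problem, Theorem 1 gives a cost within a factor two of the optimum after $O(\log^3\nu)$ damped steps. By Remark 1, $O(\chi^6\log\chi)$ full steps always suffice for this accuracy, so the worst-case number of full steps is $\chi^{\Theta(1)}$. The lower bound applies to every implementation that reproduces \eqref{PI}, including the algorithm of \citet{ZhangLi2022} whenever its data satisfy the rank condition.

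\section{Conclusions}\label{sec6}

For SLQ problems with positive definite weights and a given stabilizer, exact policy iteration needs polynomially many steps in the condition number in the worst case. Averaging the successive value matrices lowers this to polylogarithmically many steps in every dimension, with the same data and the same linear equations.

The exponent $1/a$ produced by our construction is very small, so the example concerns worst-case guarantees and does not predict the behavior on typical problems. The example has $B=0$ and $D\neq0$. The sharp exponent, the corresponding lower bound for $D=0$, and the effect of sampling errors on the damped algorithm are not treated here.

\end{document}
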